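\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\views}{\mathcal V}
\newcommand{\sets}{\mathcal S}
\newcommand{\step}[1]{\overset{#1}{\Rightarrow}}
\begin{document}
\title{Undecidability of determinacy in the algebra of a single
binary relation with union and composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

With union and composition, the expressions over a single binary
relation name $a$ are the finite unions of powers of $a$.  We
prove that it is undecidable whether a given finite set of such
expressions, used as views, determines a given power $a^n$.  This
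holds over finite relations as well as over arbitrary ones, and
settles a problem left open by Francis.  Our method yields two
further undecidable problems about a single relation, again in
both settings: implication between containments of such
expressions, and satisfiability once set difference is added,
nested at most once and without intersection.

\end{abstract}

\section{Introduction}

Union and composition are the two operators of Tarski's calculus
of relations that virtually every navigational language for graph
databases provides.  If the database is an unlabeled directed
graph, that is, a single binary relation $a$, they can say very
little.  Every expression is equivalent to a finite union of
powers of $a$.  For instance, $a^2 \cup a^5$ selects the pairs of
vertices joined by a walk of length two or five.  An expression is
thus nothing more than a finite set of numbers, and containment
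of expressions is inclusion of sets.

A more demanding question is \emph{determinacy}
\cite{cdlv,nsv}: given some expressions, called views, and a
further expression, called the query, do the answers to the views
always fix the answer to the query?  Determinacy is undecidable
for conjunctive queries \cite{gm15,gm16}.  On graphs with many
edge labels, it is decidable when the views and the query are
single paths \cite{afrati}.  It is undecidable for regular path
queries \cite{gmo18}, and even when the views and the query are
finite unions of paths \cite{gmo19}.

The case of a single label was studied by Francis \cite{francis}.
He showed that from a set of views one can compute a bound, such
that determinacy of $a^n$ can be decided for all $n$ above the
bound.  For each set of views only finitely many queries escape
his algorithm.  He left open whether these can be handled too.

In this paper we show that they cannot.  It is undecidable whether
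a finite set of finite unions of powers of $a$ determines $a^n$,
even if $n$ exceeds all exponents in the views.  The result holds
both for finite and for arbitrary relations.  Compared with
\cite{gmo19}, the alphabet shrinks to one letter and the query to
one path.  Union in the views cannot be given up as well, by
\cite{afrati}.  Nor can the views be fixed, by \cite{francis}.

Our starting point is the work of Tan, Van den Bussche and Zhang
\cite{tvz}, who proved that finite satisfiability is undecidable
for expressions over one relation name with union, intersection,
composition and difference.  They attach all relevant vertices to
two hubs, and evaluate a context-free grammar between the hubs.
We keep this plan.  Their passage to one relation name, however,
recognizes labels by means of intersection, which we do not have.
We must represent a label by the mere length of a path.  Labels
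then commute, and a view also applies to walks that begin halfway
through a label.  We deal with the first difficulty by using
grammars whose productions may be permuted.  For the second, we
put very long walks into the views, as an alternative that is open
to almost all pairs of vertices but closed to the pairs next to
the hubs.  A completion argument supplies all these long walks
within a finite graph.

Several other ideas are borrowed.  Treating two databases as one
graph with red and green edges goes back to Gogacz and
Marcinkowski \cite{gm15}.  Forcing a change of letter by
forbidding the copy of a walk in the other color is an idea of
G\l uch, Marcinkowski and Ostropolski-Nalewaja
\cite{gmo18,gmo19}.  The vertices added by our completion resemble
those in homomorphism duals of paths and trees \cite{nt}.

The coding by lengths also answers the two questions posed in
\cite{tvz}, about expressions without intersection and about
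infinite structures.  Over one relation name, with difference
nested at most once and no intersection, both finite and
unrestricted satisfiability are undecidable.  So is implication
between containments built from one relation name, union and
composition.  Related undecidability results for languages with
full complement can be found in \cite{nakamura,knudstorp}.

Section~\ref{secdef} gives the definitions.
Section~\ref{secgram} reduces the halting problem to a problem
about grammars, and Section~\ref{seclocal} translates that problem
into conditions on the lengths of walks.  Section~\ref{secmain}
turns these conditions into views and proves the main theorem.
Section~\ref{secsat} treats satisfiability and implication, and
Section~\ref{secconcl} mentions some remaining questions.

\section{Determinacy of path queries} \label{secdef}

A \emph{view} is a finite nonempty set $V$ of positive integers.
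It stands for the expression $a^V = \bigcup_{\ell \in V} a^\ell$,
whose value on a binary relation $R$ we denote by $R^V$.  A finite
set $\views$ of views \emph{determines} $a^n$ if for all binary
relations $R$ and $G$,
$$ R^V = G^V \text{ for all } V \in \views \quad \text{implies}
\quad R^n = G^n. $$
It \emph{finitely determines} $a^n$ if this holds for all finite
$R$ and $G$.

We regard $(R,G)$ as a \emph{two-colored graph}.  The edges in $R$
are red, those in $G$ are green, and an edge may have both colors.
A \emph{walk} may use any edges of $R \cup G$, in the forward
direction, and may repeat vertices.  The length $|W|$ of a walk
$W$ is its number of edges.  A walk is red if all its edges are
red, green if all its edges are green, and \emph{monochrome} if it
is red or green.  We say that $W$ \emph{lies on} a walk $P$ if it
is a contiguous part of $P$.  To \emph{add a path} between two
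vertices always means to add one with new inner vertices.

A pair of vertices \emph{respects} $V$ if it belongs to both of
$R^V$ and $G^V$ or to neither.  A \emph{counterexample} for
$(\views,n)$ is a two-colored graph in which all pairs respect all
views, and in which some pair $(x,y)$ is joined by a red walk of
length $n$ but by no green one.  Clearly, (finite) determinacy
fails precisely when there is a (finite) counterexample.

\begin{example}
It is well known that $\{3\}$ and $\{4\}$ determine $a^5$
\cite{afrati}.  Suppose both views are respected everywhere, and
take a red walk $x_0,\dots,x_5$.  There is a green walk of length
four from $x_0$ to $x_4$; let $z$ be its second vertex.  From $z$
to $x_4$ there is a green walk of length three, hence also a red
one.  So from $z$ to $x_5$ there is a red walk of length four,
hence also a green one.  Together with the green edge $(x_0,z)$,
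this is a green walk of length five.
\qed
\end{example}

\begin{example}
The views $\{2\}$ and $\{1,3\}$ do not finitely determine any odd
power of $a$.  On the integers modulo four, let $R$ add one and
let $G$ subtract one.  Then $R^2=G^2$ and $R \cup R^3 = G \cup
G^3$, whereas $R^n$ and $G^n$ are disjoint for odd $n$.
\qed
\end{example}

By a \emph{machine} we mean a deterministic Turing machine with a
one-way infinite tape, started on the empty input.  It may accept,
reject, or run forever.  No decidable set contains all accepting
machines and no rejecting ones \cite{rogers}.  We will map
accepting machines to instances with a finite counterexample, and
rejecting machines to instances with no counterexample at all.
This takes care of both versions of the problem.

\section{Reduction from the halting problem} \label{secgram}

Let $\Gamma$ be a context-free grammar with terminals $\Sigma$,
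nonterminals $N$ and start symbol $\bot$.  We call $\Gamma$
\emph{symmetric} if every right-hand side has length one, two or
three, and every permutation of the right-hand side of a
production gives again a production.  The set of words derivable
from any symbol is then closed under reversal.

Let $\sets$ be a nonempty family of subsets of $\Sigma$.  A
\emph{model} of $(\Gamma,\sets)$ is a nonempty directed graph,
with edges labeled by $\Sigma$ and parallel edges allowed, such
that
\begin{itemize}
\item
for each $S \in \sets$, every vertex has an incoming and an
outgoing edge with labels in $S$;
\item
no walk spells a word of $L(\Gamma)$.
\end{itemize}

\begin{proposition} \label{propgram}
From a machine $M$ one can compute a symmetric grammar $\Gamma$
and a family $\sets$, such that $(\Gamma,\sets)$ has a finite
model if $M$ accepts, and no model if $M$ rejects.
\end{proposition}
\begin{proof}
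We proceed in three steps.

\emph{Step 1: an ordinary context-free language.}  We use the
classical method of invalid computations \cite{hu}.  Write the
configuration after $t$ steps as a word $C_t$ of length $t+1$,
which lists the first $t+1$ cells with the state attached to the
scanned one.  We may assume that $M$ makes at least one step.  If
it halts after $T$ steps, put
$$ h = \$\, C_0 \# C_1 \# \cdots \# C_T . $$
The $i$th letter of $C_{t+1}\#$ is a fixed function $\delta$ of
the entries of $C_t$ at the positions $i-2,\dots,i+1$, where a
position outside the word has the entry `absent'.  Call a letter
$b$ \emph{wrong after} a word $u$ in the following two cases:
\begin{itemize}
\item
$u$ is a proper prefix of $\$\,C_0\#$, and $ub$ is not a prefix of
it;
\item
$u$ ends in $\$B\#v$ or $\#B\#v$, where $B$ and $v$ contain
neither delimiter and $|v| \leq |B|+1$, and $b$ is not the letter
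that $\delta$ prescribes from $B$ for position $|v|+1$.
\end{itemize}
After a nonempty proper prefix of $h$, the only letter that is not
wrong is the next letter of $h$.

Let $L$ consist of the letters that carry the rejecting state, and
of all words $ub$ such that $u$ begins with $\$$, the accepting
state does not occur in $u$, and $b$ is wrong after $u$.  This
language is effectively context-free: a pushdown automaton can
guess $B$ and a position $i$, remember the four entries, and check
on its stack that $i=|v|+1$.  If $M$ accepts, then $hhh\cdots$ has
no factor in $L$.  If $M$ rejects, then every infinite word
beginning with $\$$ has a factor in $L$, since it either deviates
from $h$ or contains the rejecting state.

\emph{Step 2: symmetry.}  Code each letter $b$ by three new
letters $b^0b^1b^2$.  A \emph{coded word} is the image of a
two-way infinite word under this coding.  Take a grammar for $L$
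in Chomsky normal form, with start symbol $Z_0$.  For each of its
nonterminals $Z$, introduce two more, $Z^-$ and $Z^+$.  Let
$\Gamma_0$ have the following productions, together with their
permutations:
\begin{itemize}
\item
$Z \to b^1$ for each production $Z \to b$;
\item
$Z \to Z_1^+ Z_2^-$ for each production $Z \to Z_1Z_2$;
\item
$Z^+ \to Z b^2$ and $Z^- \to b^0 Z$ for all $Z$ and $b$;
\item
$\bot \to Z_0$;
\item
$\bot \to \beta$ for each word $\beta$ of two or three terminals
such that no permutation of $\beta$ occurs in a coded word.
\end{itemize}

In a coded word, give type $i$ to the gap in front of a letter
with superscript $i$.  By induction on derivations, a factor
derivable from $Z$ leads from type 1 to type 2, one derivable from
$Z^+$ from type 1 to type 0, and one derivable from $Z^-$ from
type 0 to type 2.  The same induction shows that the right-hand
sides $Z_2^-Z_1^+$, $b^2Z$ and $Zb^0$ are never used in deriving
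such a factor, as their two parts disagree about the type of the
gap between them.  Hence a coded word has a factor in
$L(\Gamma_0)$ if and only if the word that it codes has a factor
in $L$.

Moreover, every two-way infinite word without a factor in
$L(\Gamma_0)$ is a coded word or the reversal of one.  Indeed, any
three consecutive superscripts are distinct, so up to reversal
they run $\ldots,0,1,2,0,1,2,\ldots$.  The forbidden words of
length two then ensure that each block has the form $b^0b^1b^2$.

\emph{Step 3: forcing the marker.}  The family $\sets$ can only
make demands on all vertices at once.  To force an occurrence of
$\$$, we therefore use two computations.  Let $\Gamma$ be the union
of two copies of $\Gamma_0$ that share only $\bot$, with terminals
$\Sigma_1$ and $\Sigma_2$.  Let $\sets =
\{\Sigma_1,\Sigma_2,S_0\}$, where $S_0$ consists of both copies of
$\$^0$ and of $\$^1$.

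Suppose there is a model.  It has an edge with label in $S_0$, say
from $\Sigma_1$.  This edge extends to a two-way infinite walk
with labels in $\Sigma_1$.  By Step~2, the walk or its reversal
codes a word that contains $\$$ and has no factor in $L$.  So $M$
does not reject.

Suppose $M$ accepts.  Let $C$ be the directed cycle that spells
the code of $h$, and let $o$ be its vertex between $\$^0$ and
$\$^1$.  Take two disjoint copies $U_1$ and $U_2$ of the set of
remaining vertices of $C$.  For $i=1,2$, let $\mu_i$ map $U_i$
back to these vertices, and map all of $U_{3-i}$ to $o$.  On $U_1
\cup U_2$, draw an edge from $p$ to $q$ whenever $C$ has an edge
from $\mu_i(p)$ to $\mu_i(q)$, and give it the corresponding label
in $\Sigma_i$.  Every vertex has incoming and outgoing edges from
both alphabets.  It is mapped to $o$ by one of the two maps, so it
also has such edges from $S_0$.  Finally, a word of $L(\Gamma)$
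uses only one alphabet $\Sigma_i$, and $\mu_i$ would map a walk
spelling it to a walk in $C$.  This is impossible by Steps 1 and
2.
\end{proof}

\section{Reduction to lengths of walks} \label{seclocal}

A \emph{local system} consists of a finite nonempty set $F$ of
positive integers and a finite set of \emph{rules} $(V,\gamma)$,
where $V$ is a view and $\gamma \in \{1,2\}$.  Informally, the
rule imposes $V$ only on pairs at total distance $\gamma$ from two
hubs.  Consider a two-colored graph with vertices $s$ and $t$,
such that
\begin{enumerate}
\item[(A)]
from $s$ to $t$ there is a red walk of length two, no green walk
of length two, and no monochrome walk with length in $F$.
\end{enumerate}
It is a \emph{weak solution} if in addition
\begin{enumerate}
\item[(B)]
for each rule $(V,\gamma)$, a pair $(p,q)$ respects $V$ whenever
there are red walks from $s$ to $p$ and from $q$ to $t$, possibly
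empty, of total length $\gamma$.
\end{enumerate}
It is a \emph{strong solution} if, in addition to (A), it is
finite, no edge enters $s$ or leaves $t$, and
\begin{enumerate}
\item[(C)]
for each rule $(V,\gamma)$, the ends of a monochrome walk $W$ with
$|W| \in V$ respect $V$ whenever $W$ lies both on an $s$--$t$ walk
of length $|W|+\gamma$ and on an $s$--$t$ walk with length in $F
\cup \{2\}$.
\end{enumerate}
The two $s$--$t$ walks in (C) may have any colors.  In the next
section, a counterexample will give us a weak solution, and a
strong solution will give us a finite counterexample.  We need no
implication between the two notions.

\begin{proposition} \label{proplocal}
From a symmetric grammar $\Gamma$ and a family $\sets$ one can
compute a local system with the following properties.  If it has a
weak solution, then $(\Gamma,\sets)$ has a model.  If
$(\Gamma,\sets)$ has a finite model, then the system has a strong
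solution.
\end{proposition}
\begin{proof}
Let $m = 2|\Sigma \cup N|$.  We distribute the $m$ numbers
$5(4^m+4^i)$, for $0 \leq i < m$, over the symbols, so that each
$Z \in \Sigma \cup N$ receives two of them, $r_Z$ and $g_Z$.  We
call these numbers \emph{codes}.  A sum of at most three codes can
be written as a sum of codes in only one way, up to order.  Indeed,
four codes are already too large, and the base-four digits of one
fifth of the sum reveal its terms.  For a right-hand side $\beta$,
let $r_\beta$ be the sum of the numbers $r_Z$ over the symbols of
$\beta$, with multiplicity.

The rules are as follows:
$$
\begin{array}{llll}
\text{(R1)} & \{1,2\} & \gamma=1 \\
\text{(R2)} & \{2\} \cup \{1+r_b \mid b \in S\} & \gamma=1 &
\text{for } S \in \sets \\
\text{(R3)} & \{1\} \cup \{2+r_b,\ 2+g_b \mid b \in \Sigma\} &
\gamma=1 \\
\text{(R4)} & \{r_Z,g_Z\} & \gamma=2 & \text{for } Z \in \Sigma
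\cup N \\
\text{(R5)} & \{g_Z\} \cup \{r_\beta \mid Z \to \beta \text{ in }
\Gamma\} & \gamma=2 & \text{for } Z \in N.
\end{array}
$$
The set $F$ consists of the numbers
$$ 3, \qquad 3+r_b, \qquad 3+g_b, \qquad 2+g_Z, \qquad 4+r_\beta,
\qquad 2+r_\bot, $$
for all terminals $b$, nonterminals $Z$ and right-hand sides
$\beta$.

\medskip
\emph{From a weak solution to a model.}  Call a vertex $p$
\emph{attached} if $(s,p)$ and $(p,t)$ are red edges.  By (A) there
is such a vertex.  For attached $p$, rule (R1) gives green walks
of length one or two from $s$ to $p$ and from $p$ to $t$.  Their
total length is neither two nor three, so both have length two.

Let $p$ be attached and $S \in \sets$, and apply (R2) to $(s,p)$.
A red walk of length two is excluded because $3 \in F$.  So there
are $b \in S$ and a vertex $q$, with a red edge $(s,q)$ and a red
walk of length $r_b$ from $q$ to $p$.  By (R4) there is a green
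walk of length $r_b$ or $g_b$ from $q$ to $p$.  Hence there is one
of length $2+r_b$ or $2+g_b$ from $q$ to $t$.  Now apply (R3) to
$(q,t)$.  Any length other than one would, with the edge $(s,q)$,
give a red $s$--$t$ walk with length in $F$.  Thus $q$ is
attached.  Symmetrically, for some $b' \in S$, a red walk of
length $r_{b'}$ leads from $p$ to an attached vertex.

On the attached vertices, draw an edge labeled $b$ wherever there
is a red walk of length $r_b$.  We have just verified the first
requirement on a model.  For the second, we claim that if a walk
from $p$ to $q$ spells a word derivable from $Z$, then there is a
red walk of length $r_Z$ from $p$ to $q$.  This suffices because
$2+r_\bot \in F$.  For terminals the claim holds by definition.
If the derivation begins with $Z \to \beta$, then by induction
there is a red walk of length $r_\beta$.  Rule (R5) gives a green
walk of length $g_Z$, since every $4+r_{\beta'}$ belongs to $F$.
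Rule (R4) then gives a red walk of length $r_Z$, since $2+g_Z \in
F$.

\medskip
\emph{From a finite model to a strong solution.}  Let $D$ be a
finite model.  Write $p \to_Z q$ if some walk from $p$ to $q$ in
$D$ spells a word derivable from $Z$.  We build a graph $K$ from
the vertices of $D$ and two new vertices $s$ and $t$.
\begin{itemize}
\item
For each vertex $p$ of $D$, add two \emph{entries} from $s$ to
$p$: a red edge and a green path of length two.  Add two such
\emph{exits} from $p$ to $t$.
\item
Whenever $p \to_Z q$, add two \emph{symbol paths} from $p$ to $q$:
a red one of length $r_Z$ and a green one of length $g_Z$.
\item
For each red symbol path of a terminal $b$, add two green paths of
length $r_b$, called \emph{chords}.  One goes from $s$ to the last
inner vertex of the symbol path, the other from its first inner
vertex to $t$.
\end{itemize}
Every edge has exactly one color.  Each chord is parallel to a red
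walk of the same length.  After replacing chords by these red
walks, an $s$--$t$ walk consists of an entry, a sequence of symbol
paths, and an exit.  Its length is a sum of codes plus 2, 3 or 4,
according as both, one or neither of the entry and the exit is
red.  Note also that a monochrome walk using an edge of a chord
stays within that chord: at one end the chord cannot be continued,
and at the other end only in red.

Hence a red $s$--$t$ walk has length $2+\sum r_{Z_i}$, and a green
one has length $4+\sum g_{Z_i}$, where no $Z_i$ equals $\bot$.  By
the choice of the codes, (A) follows.

To verify (C), let $W$ be as in that condition, and let $P$ be an
$s$--$t$ walk of length $|W|+\gamma$ on which it lies.  Suppose
first that $W$ is within a chord of length $r_b$.  Then $|P| \geq
r_b+2$, so $W$ is the whole chord.  The parallel red walk shows
that its ends respect $V$.  In the remaining case $P$ contains no
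chord, because $W$ misses at most two of its edges.  The
construction is symmetric under reversing all edges, which we use
to halve the number of cases.

Let $\gamma=1$, and say $W$ misses the last edge of $P$.  From
(R1)--(R3) we see that $|P|$ is 2 or 3 modulo five.  If the exit
of $P$ were green, the entry would therefore be red, and $W$ would
contain edges of both colors.  So the exit is a red edge, and $W$
leads from $s$ to a vertex $p$ of $D$.  For each $S \in \sets$
there is an edge into $p$ with some label $b \in S$.  Thus $(s,p)$
is joined by red walks of lengths 1 and $1+r_b$, and by green
walks of lengths 2 and $2+g_b$.  It respects all the views in
(R1)--(R3).

Let $\gamma=2$.  Then $|W|$ is a sum of at most three codes.  So
the entry and exit of $P$ are red, and its symbol paths have
exactly these codes as their lengths, in some order.  There are
two possibilities.
\begin{itemize}
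\item
$W$ consists of the symbol paths of $P$, leading from $p$ to $q$.
Then $p \to_Z q$ for the symbol $Z$ to which the rule belongs.  For
(R5) we use here that $\Gamma$ is symmetric.  Both symbol paths
for $Z$ are therefore present.  If $Z \in N$, the first step $Z
\to \beta$ of a derivation also gives a red walk of length
$r_\beta$ from $p$ to $q$.  So $(p,q)$ respects $V$.
\item
$W$ misses two edges at one end of $P$, say the last two.  Then
$W$ begins with a red entry and enters every symbol path of $P$,
so these are all red.  If there is just one, belonging to a
terminal, then $W$ is parallel to a chord and its ends respect
$V$.  Otherwise, every $s$--$t$ walk containing $W$ has a red
entry, and has at least two symbol paths or the red path of a
nonterminal other than $\bot$.  By the choice of the codes, its
length is not in $F \cup \{2\}$.  This contradicts the assumption
on $W$. \qedhere
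\end{itemize}
\end{proof}

\section{Reduction to a single path query} \label{secmain}

We now come to our main result.

\begin{theorem} \label{main}
From a machine $M$ one can compute a number $n$ and a finite set
$\views$ of views, all contained in $\{1,\dots,n-1\}$, such that
\begin{itemize}
\item
if $M$ accepts, then $\views$ does not finitely determine $a^n$;
\item
if $M$ rejects, then $\views$ determines $a^n$.
\end{itemize}
Consequently, both determinacy and finite determinacy of a power
of $a$ by finite unions of powers of $a$ are undecidable.
\end{theorem}

Two things separate a local system from an instance of
determinacy.  A view must be respected by all pairs, and the query
forbids only one length, in one color.  We first show how to
satisfy a view for free at most pairs.  After that we show how one
forbidden length can produce many.

Fix $n$, and call a number \emph{long} if it exceeds $n/2$.  Let
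$H$ be a two-colored graph with vertices $x$ and $y$.  A walk $W$
is \emph{critical} if it is monochrome and lies on an $x$--$y$
walk of length $n$.  A long number $\ell \leq n$ is
\emph{available} for $W$ if $W$ lies on no $x$--$y$ walk of length
$n-\ell+|W|$.  In both definitions, the colors of the $x$--$y$
walk are disregarded.

\begin{proposition} \label{propcompl}
Let all views in $\views$ be contained in $\{1,\dots,n\}$.  Let
$H$ be finite, with a red $x$--$y$ walk of length $n$ but no green
one.  Suppose that for every $V \in \views$ and every critical
walk $W$ with $|W| \in V$, either the ends of $W$ respect $V$, or
some element of $V$ is available for $W$.  Then $(\views,n)$ has a
finite counterexample.
\end{proposition}
\begin{proof}
A \emph{profile} is a pair $(I,O)$ of subsets of $\{0,\dots,n\}$.
It is meant to record lengths of walks from $x$ and to $y$.  In
sums such as $I+\ell$ and $I+O$, we discard values above $n$.
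Write $(I,O) \step \ell (I',O')$ if $I+\ell \subseteq I'$ and
$O'+\ell \subseteq O$.

The \emph{closure} of $(I,O)$ is obtained by adding to $I$ every
long $i \leq n$ with $n-i \notin O$, and to $O$ every long $o \leq
n$ with $n-o \notin I$.  Since $i$ and $n-i$ are never both long,
taking the closure a second time changes nothing.  For the same
reason, the closure preserves the property $n \notin I+O$.  Finally,
if $(I,O) \step 1 (I',O')$, then the same holds for the closures.
Indeed, if $i<n$ is added to $I$, then $n-i \notin O$, so $n-i-1
\notin O'$, and $i+1$ is added to $I'$.  The other inclusion is
symmetric.

For a vertex $p$ of $H$, let $I_p$ and $O_p$ be the sets of
lengths, up to $n$, of walks from $x$ to $p$ and from $p$ to $y$
in $H$.  Let $\pi(p)$ be the closure of $(I_p,O_p)$.  Add every
closed profile $p$ as a new vertex, with $\pi(p)=p$.  In either
case write $\pi(p) = (I(p),O(p))$.  Now make $(p,q)$ an edge of
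both colors, for old and new vertices alike, whenever
$$ \pi(p) \step 1 \pi(q) \quad \text{and} \quad n-1 \notin
I(p)+O(q). $$
Call the resulting finite graph $H^*$.  Every edge $(p,q)$ of
$H^*$ satisfies $\pi(p) \step 1 \pi(q)$.  Hence the ends of a walk
of length $\ell$ satisfy $\pi(p) \step \ell \pi(q)$.  We make
three claims, for $1 \leq \ell \leq n$.

\begin{description}
\item[Claim 1:]
\emph{If $\pi(p) \step \ell \pi(q)$ and $n-\ell \notin I(p)+O(q)$,
then some walk of length $\ell$ from $p$ to $q$ is both red and
green.}  For $\ell=1$ this is the definition.  Otherwise, for
$0<j<\ell$, let $z_j$ be the closure of $(I(p)+j,\ O(q)+\ell-j)$.
Consecutive profiles in $p,z_1,\dots,z_{\ell-1},q$ are related by
$\step 1$, and $n \notin I(z_j)+O(z_j)$.  If a consecutive pair
$(z,z')$ had $n-1 \in I(z)+O(z')$, then $n$ would belong to both
$I(z)+O(z)$ and $I(z')+O(z')$.  But one of $z$ and $z'$ is some
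$z_j$.  So all consecutive pairs are edges of both colors.

\item[Claim 2:]
\emph{If $\ell$ is long and $n-\ell \notin I(p)+O(q)$, then
$\pi(p) \step \ell \pi(q)$.}  Let $i \in I(p)$ with $i+\ell \leq
n$.  Then $i+\ell$ is long and $n-i-\ell \notin O(q)$.  Since
$\pi(q)$ is closed, $i+\ell \in I(q)$.  The other inclusion is
symmetric.

\item[Claim 3:]
\emph{If $W$ is a walk of length $\ell$ from $p$ to $q$ in $H^*$,
and $n-\ell \in I(p)+O(q)$, then $W$ is a walk of $H$ with the
same colors, and lies on an $x$--$y$ walk of length $n$ in $H$.}
Take $i \in I(p)$ and $o \in O(q)$ with $i+\ell+o=n$.  Propagating
$i$ forward and $o$ backward, we get $n-1 \in I(z)+O(z')$ for each
edge $(z,z')$ of $W$.  So none of these edges was added or given a
new color.  Suppose $i \notin I_p$.  Then $i$ is long and $n-i
\notin O_p$.  But then $o$ is not long, so $o \in O_q$, and $W$
shows that $n-i = \ell+o \in O_p$, a contradiction.  Thus $i \in
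I_p$, and likewise $o \in O_q$.
\end{description}

As $0 \in I(x)+O(y)$, Claim~3 shows that $H^*$ has no green
$x$--$y$ walk of length $n$.  It remains to show that the ends
$(p,q)$ of any monochrome walk $W$ in $H^*$ with $|W| \in V$
respect $V$.  If $n-|W| \notin I(p)+O(q)$, this follows from
Claim~1.  Otherwise $W$ is a critical walk of $H$, by Claim~3.  If
its ends respect $V$ in $H$, they belong to both $R^V$ and $G^V$,
and this remains so in $H^*$.  If not, some $\ell \in V$ is
available, that is, $n-\ell \notin I_p+O_q$.  The closure adds
only long numbers and $n-\ell$ is not long, so $n-\ell \notin
I(p)+O(q)$.  Claims 2 and 1 now provide a walk of length $\ell$ in
both colors.
\end{proof}

Theorem~\ref{main} follows by combining Propositions
\ref{propgram} and \ref{proplocal} with the next one.

\begin{proposition} \label{propviews}
From a local system one can compute $n$ and a finite set $\views$
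of views contained in $\{1,\dots,n-1\}$, with the following
properties.  If $(\views,n)$ has a counterexample, then the system
has a weak solution.  If the system has a strong solution, then
$(\views,n)$ has a finite counterexample.
\end{proposition}
\begin{proof}
We treat $(F,0)$ as one more rule.  Because of (A), condition (C)
holds vacuously for it.  Let $B \geq 2$ be an upper bound on
$\ell+\gamma$, for all rules $(V,\gamma)$ and all $\ell \in V$.
Put $k=100B$ and $n=k+1$, and define
\begin{align*}
J_\gamma & = \{k-10\gamma-3,\ k-10\gamma-4\} \qquad
\text{for } \gamma=0,1,2, \\
E & = \{3,4\} \cup \{k-10f \mid f \in F \cup \{2\}\}.
\end{align*}
All these numbers except 3 and 4 are long.  The views are
$$
\begin{array}{lll}
\text{(V1)} & \{k\} \\
\text{(V2)} & \{k-1,c\} & \text{for } c \in \{3,4,20\} \\
\text{(V3)} & J_\gamma & \text{for } \gamma=0,1,2 \\
\text{(V4)} & \{1,e\} \cup J_0 & \text{for } e \in E \\
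\text{(V5)} & \{10\ell \mid \ell \in V\} \cup J_\gamma &
\text{for each rule } (V,\gamma).
\end{array}
$$

\medskip
\emph{From a counterexample to a weak solution.}  Let $(R,G)$ be a
counterexample, witnessed by $(x,y)$.  Let $u$ be the second
vertex on a red $x$--$y$ walk of length $n$.  By (V1) there is a
green walk of length $k$ from $u$ to $y$.  Let $w$ be its last
vertex but one.  There is no green walk of length $k$ from $x$ to
$w$, and so by (V1) no red one either.

From $u$ to $w$ there is a green walk of length $k-1$.  There is
no red one, since the edge $(x,u)$ is red.  By (V2), there are red
walks of lengths 3, 4 and 20 from $u$ to $w$.

Next consider the pair $(x,u)$.  In view of the red walks of
lengths 3 and 4, it is not joined by a red walk with length in
$J_0$.  By (V3) it is not joined by a green one either.  Nor is
$(x,u)$ a green edge, as that would complete a green $x$--$y$ walk
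of length $n$.  So (V4) forces a green walk of length $e$ from $x$
to $u$, for every $e \in E$.

These walks, together with the green edge $(w,y)$, exclude green
walks from $u$ to $w$ of all lengths $k-e$.  These lengths are the
elements of $J_0$ and the numbers $10f$ for $f \in F \cup \{2\}$.
The view (V5) for $(F,0)$ then excludes red walks from $u$ to $w$
with length in $J_0$, or with length $10f$ for $f \in F$.

We claim that $(R^{10},G^{10})$, with $s=u$ and $t=w$, is a weak
solution.  We have just shown (A).  For (B), let there be walks in
$R$ from $u$ to $p$ and from $q$ to $w$, of total length
$10\gamma$.  Then no red walk from $p$ to $q$ has its length in
$J_\gamma$, and by (V3) no green one does.  By (V5), the pair
$(p,q)$ therefore respects $\{10\ell \mid \ell \in V\}$, as
required.

\medskip
\emph{From a strong solution to a counterexample.}  Let $K$ be a
strong solution.  We construct a graph $H$ to which
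Proposition~\ref{propcompl} applies.  Its first half has vertices
$x$, $u$, $u'$, $w$ and $y$, joined by the following paths.
\begin{center}
\begin{tabular}{cclll}
from & to & length & color & name \\ \hline
$x$ & $u$ & 1 & red & approach \\
$x$ & $u$ & each $e \in E$ & green & approach \\
$u$ & $w$ & 3 and 4 & red & shortcut \\
$u$ & $u'$ & 1 & both \\
$u'$ & $w$ & $n-3$ & green & main path \\
$w$ & $y$ & 1 & both
\end{tabular}
\end{center}
The first half also contains a stretched copy $K'$ of $K$.
Replace each vertex $z$ of $K$ by a path $z_0,\dots,z_9$ whose
edges have both colors.  Replace each edge $(z,\tilde z)$ by the
edge $(z_9,\tilde z_0)$, with the same colors; we call these the
\emph{$K$-edges}.  Delete $s_0,\dots,s_7$, and identify $s_8$,
$s_9$, $t_8$ and $t_9$ with $u$, $u'$, $w$ and $y$, respectively.
The $s$--$t$ walks of length $\ell$ in $K$ correspond to the
$u$--$w$ walks of length $10\ell$ in $K'$.

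The second half is a copy of the first with all edges reversed.
We write $\bar z$ for the copy of $z$, and identify $\bar y$ with
$x$ and $\bar x$ with $y$.  Finally we add a third main path, from
$u'$ to $\bar u'$, of length $n-4$ and with both colors.  The
graph $H$ is isomorphic to its own reversal, with $x$ and $y$
exchanged.  We will argue up to this symmetry.

No edge of $K$ enters $s$ or leaves $t$, so there are three types
of $x$--$y$ walks.  Below, $e$ and $e'$ belong to $E \cup \{1\}$.
\begin{enumerate}
\item[I.]
Walks through a main path, of length $e+(n-2)+e'$.  For a green
main path, $e'=1$.
\item[II.]
An approach, a shortcut and the edge $(w,y)$, of length $e+c+1$
with $c \in \{3,4\}$.
\item[III.]
An approach, a $u$--$w$ walk in $K'$ and the edge $(w,y)$, of
length $e+10\ell+1$ with $\ell \geq 1$.
\end{enumerate}
Modulo ten, $n$ is 1, and $e$ is 0 for a long approach and 1, 3 or
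4 otherwise.  So the walks of length $n$ are those of type~I with
$e=e'=1$, and those of type~III with $e=k-10f$ and $\ell=f$, for
some $f \in F \cup \{2\}$.  The former contain $(x,u)$ or $(\bar
u,y)$, and these edges are not green.  The latter contain a
$K$-edge that is not green, by (A).  Hence no $x$--$y$ walk of
length $n$ is green.  The one through the third main path is red.

We record two further consequences of this classification.
\begin{enumerate}
\item[(i)]
A critical walk uses no edge of a shortcut, or of an approach of
length 3 or 4.
\item[(ii)]
A critical walk whose length is long uses an edge of a main path
or of a long approach.  An $x$--$y$ walk on which it lies is
therefore of type~I, with length $n$ or at least $n+2$, or else
has a long approach.  In the latter case its length modulo ten is
4 or 5 (type~II) or 1 (type~III).
\end{enumerate}

Now let $U \in \views$, and let $W$ be a critical walk with $|W|
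\in U$ for which no element of $U$ is available.  We must show
that the ends of $W$ respect $U$.  The following six cases are
exhaustive.

\begin{description}
\item[Case 1:] $|W| \in J_\gamma \subseteq U$.
The other element of $J_\gamma$ is not available, so $W$ lies on
an $x$--$y$ walk of length $n \pm 1$.  This contradicts (ii).

\item[Case 2:] $|W| \in \{k,k-1\}$.
Then $W$ misses at most two edges of a walk of length $n$.  That
walk is not of type~III, for then $W$ would contain an edge of a
green approach as well as all $K$-edges of the walk, and would not
be monochrome.  So it is of type~I.  If $|W|=k$, the ends of $W$
are $(u,y)$, up to symmetry.  If $|W|=k-1$, they are $(u',y)$,
$(u,\bar u)$ or $(u,w)$.  The pairs $(u,y)$ and $(u',y)$ have a red
walk of length $|W|$ through $\bar u$, and a green one through
$w$.  The pair $(u,\bar u)$ has a walk of length $k-1$ in both
colors.  The pair $(u,w)$ has a green walk of length $k-1$ and red
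walks of lengths 3, 4 and 20, the last by (A).

\item[Case 3:] $|W| \in \{1,3,4\}$.
Here $U$ is of the form (V2) or (V4).  As $k-1$, respectively
$k-3$, is not available, $W$ lies on an $x$--$y$ walk of length at
most eight.  Such a walk is of type~II, with $e \leq 4$.  By (i),
$W$ is one of the edges $(x,u)$ and $(w,y)$, and so $U$ is of the
form (V4).  The first edge is red and parallel to the green
approaches.  The second has both colors.

\item[Case 4:] $U=\{k-1,20\}$ and $|W|=20$.
Then $W$ lies on an $x$--$y$ walk of length 22, which must be of
type~III with $e=1$.  So $W$ contains a $K$-edge.  A walk of
length $n$ through a $K$-edge has a long approach, and hence $W$
does not contain $(x,u)$.  Its ends are thus $(u,w)$ or $(u',y)$.
Each of these pairs has a red walk of length 20 and a green walk
of length $k-1$.

\item[Case 5:] $U = \{1,e\} \cup J_0$, and $|W|=e$ is long.
As $k-3$ is not available, $W$ lies on an $x$--$y$ walk of length
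$e+4$.  This number is less than $n$ and is 4 modulo ten.  By
(ii), the walk is of type~II, with the approach of length $e$ and
the shortcut of length 3.  By (i), $W$ is this approach.  It is
green, and parallel to the red edge $(x,u)$.

\item[Case 6:] $U$ is the view (V5) of a rule $(V,\gamma)$, and
$|W|=10\ell$ with $\ell \in V$.
As $k-10\gamma-3$ is not available, $W$ lies on an $x$--$y$ walk
of length $10(\ell+\gamma)+4$.  This number is at least 14 and is
not long, so the walk is of type~III with $e=3$.  By (i), $W$ is
contained in $K'$.  It leads from some vertex $p_i$ to some vertex
$q_i$ with the same index $i$.  Its $K$-edges form a monochrome
walk of length $\ell$ from $p$ to $q$ in $K$, lying on an $s$--$t$
walk of length $\ell+\gamma$.  Since $W$ is critical, this walk
also lies on an $s$--$t$ walk with length in $F \cup \{2\}$.  By
(C), there are a red and a green walk from $p$ to $q$ with lengths
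in $V$.  They lift to walks from $p_i$ to $q_i$ with lengths in
$U$.
\end{description}
Proposition~\ref{propcompl} now gives a finite counterexample.
\end{proof}

\begin{remark}
Determinacy is a first-order entailment, so it is recursively
enumerable.  So is the failure of finite determinacy.  By
Theorem~\ref{main} the two notions must therefore differ: some
finite unions of powers of $a$ determine a power of $a$ over
finite relations, but not over all relations.  The theorem also
implies that the size of a smallest finite counterexample has no
computable bound.
\qed
\end{remark}

\section{Satisfiability and implication} \label{secsat}

We return to the setting of \cite{tvz}, with one relation in
place of a red and a green one.  An expression is (finitely)
\emph{satisfiable} if its value on some (finite) relation is
nonempty.  A set of containments between expressions (finitely)
\emph{implies} another containment if the latter holds for every
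(finite) relation for which the former hold.

\begin{theorem}
For expressions over a single relation name $a$, the following
problems are undecidable, both over finite and over arbitrary
relations:
\begin{enumerate}
\item
satisfiability of an expression built with union, composition and
difference, in which difference is nested at most once;
\item
implication of a containment $a^2 \subseteq a^n$ by a finite set
of containments of the form $a^\ell \subseteq a^V$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $(\Gamma,\sets)$ from Proposition~\ref{propgram}, and the
codes from the proof of Proposition~\ref{proplocal}.  Consider the
following triples $(\ell,C,\gamma)$, for all $S \in \sets$, all
terminals $b$ and all productions $Z \to \beta$:
$$ (1,\{1+r_{b'} \mid b' \in S\},1), \quad (1+r_b,\{1\},1), \quad
(r_\beta,\{r_Z\},2), \quad (r_\bot,\emptyset,2). $$

For the first problem, define
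$$ \varphi \;=\; a^2 - \bigcup_{(\ell,C,\gamma)} \
\bigcup_{i+j=\gamma} a^i (a^\ell - a^C) a^j, $$
where factors $a^0$ and the subtraction of $a^\emptyset$ are
omitted.

Suppose $(s,t)$ belongs to the value of $\varphi$.  Call $p$
attached if $(s,p)$ and $(p,t)$ are edges; there is such a vertex.
For attached $p$ and $S \in \sets$, a triple of the first kind
gives an edge $(s,q)$ and a walk of length $r_b$ from $q$ to $p$,
with $b \in S$.  A triple of the second kind, applied to $(q,t)$,
shows that $q$ is attached.  Outgoing walks are obtained
symmetrically.  Draw an edge labeled $b$ between attached vertices
wherever there is a walk of length $r_b$.  By induction on
derivations, the remaining triples ensure that no walk spells a
word of $L(\Gamma)$.  So $(\Gamma,\sets)$ has a model.

Conversely, let $D$ be a finite model.  Build a graph $H$ with
edges $(s,p)$, $(p,t)$, $(p^-,p)$ and $(p,p^+)$ for each vertex
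$p$ of $D$, where $s$, $t$, $p^-$ and $p^+$ are new.  Whenever $p
\to_Z q$, add a path of length $r_Z-2$ from $p^+$ to $q^-$.  The
length of an $s$--$t$ walk is two plus a sum of codes.  Let
$(\ell,C,\gamma)$ be a triple, and let a walk of length $\ell$ lie
on an $s$--$t$ walk of length $\ell+\gamma$.  If $\gamma=1$, its
ends are $(s,p)$ or $(p,t)$ for a vertex $p$ of $D$, and these are
joined by a walk with length in $C$.  If $\gamma=2$, the triple is
not the last one, because $D$ is a model.  So it comes from a
production $Z \to \beta$, and the ends are $(s,q^-)$, $(p,q)$ or
$(p^+,t)$, with $p \to_Z q$.  Each of these pairs is joined by a
walk of length $r_Z$.  Hence $(s,t)$ belongs to the value of
$\varphi$ on $H$.

For the second problem, let $n$ be a multiple of five that exceeds
$2(\ell+\gamma)$ for all triples.  We ask whether the containments
$$ a^\ell \subseteq a^{C \cup \{n-\gamma\}}, \qquad \text{one for
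each triple,} $$
imply $a^2 \subseteq a^n$.  Suppose they hold for $R$, and $(s,t)
\in R^2-R^n$.  If there are walks from $s$ to $p$ and from $q$ to
$t$ of total length $\gamma$, then $(p,q) \notin R^{n-\gamma}$.  So
$(s,t)$ belongs to the value of $\varphi$, and $(\Gamma,\sets)$
has a model.

Conversely, take the graph $H$ just constructed from a finite
model.  Assign profiles as in the proof of
Proposition~\ref{propcompl}, with $(x,y)=(s,t)$.  This time add
only the closed profiles $(I,O)$ for which all elements of $I+O$
are long and different from $n$.  Add an edge $(p,q)$ whenever
$\pi(p) \step 1 \pi(q)$ and at least one of $p$ and $q$ is new.

Consider a walk of length $d$ from $p$ to $q$, and numbers $i \in
I(p)$ and $o \in O(q)$ with $i+d+o \leq n$.  This sum belongs to
$I(z)+O(z)$ for every vertex $z$ of the walk.  So if it equals $n$
or is not long, the walk is contained in $H$.  In particular no
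$s$--$t$ walk has length $n$, since in $H$ all such lengths are 2
modulo five.

Now let $(\ell,C,\gamma)$ be a triple, and let there be a walk of
length $\ell$ from $p$ to $q$.  If $\gamma \in I(p)+O(q)$, then by
the above the walk is in $H$.  As the closure adds only long
numbers, it lies on an $s$--$t$ walk of $H$ of length
$\ell+\gamma$.  We have seen that $p$ and $q$ are then joined by a
walk with length in $C$.  If $\gamma \notin I(p)+O(q)$, the
arguments of Claims 2 and 1 give a walk of length $n-\gamma$.
Its inner vertices $z_j$ are among the profiles we added, because
$n-\gamma$ is long.  So all the containments hold in this finite
graph, while $a^2 \subseteq a^n$ fails.
\end{proof}

\section{Conclusion} \label{secconcl}

Whether some finite sets of walk lengths determine another walk
length cannot be decided.  Thus the restriction to sufficiently
long queries in the algorithm of Francis cannot be removed.

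In our reduction, both the number of views and their sizes grow
with the machine.  We do not know whether a bounded number of
views suffices for undecidability over one relation name, or
whether views with at most two elements do.  Our finite
counterexamples also contain cycles, so the proof does not settle
determinacy over finite acyclic graphs.

\begin{thebibliography}{CDLV02}

\bibitem[Afr11]{afrati}
F.N. Afrati.
\newblock Determinacy and query rewriting for conjunctive queries
and views.
\newblock {\em Theoretical Computer Science}, 412(11):1005--1021,
2011.

\bibitem[CDLV02]{cdlv}
D.~Calvanese, G.~De~Giacomo, M.~Lenzerini, and M.Y. Vardi.
\newblock Lossless regular views.
\newblock In {\em Proceedings 21st ACM Symposium on Principles of
Database Systems}, 2002.

\bibitem[Fra17]{francis}
N.~Francis.
\newblock Asymptotic determinacy of path queries using
union-of-paths views.
\newblock {\em Theory of Computing Systems}, 61(1):156--190, 2017.

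\bibitem[GM15]{gm15}
T.~Gogacz and J.~Marcinkowski.
\newblock The hunt for a red spider: Conjunctive query determinacy
is undecidable.
\newblock In {\em Proceedings 30th Symposium on Logic in Computer
Science}, pages 281--292, 2015.

\bibitem[GM16]{gm16}
T.~Gogacz and J.~Marcinkowski.
\newblock Red spider meets a rainworm: Conjunctive query finite
determinacy is undecidable.
\newblock In {\em Proceedings 35th ACM Symposium on Principles of
Database Systems}, pages 121--134, 2016.

\bibitem[GMO18]{gmo18}
G.~G\l uch, J.~Marcinkowski, and P.~Ostropolski-Nalewaja.
\newblock Can one escape red chains? {R}egular path queries
determinacy is undecidable.
\newblock In {\em Proceedings 33rd Symposium on Logic in Computer
Science}, 2018.
\newblock arXiv:1802.01554.

\bibitem[GMO19]{gmo19}
G.~G\l uch, J.~Marcinkowski, and P.~Ostropolski-Nalewaja.
\newblock The first order truth behind undecidability of regular
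path queries determinacy.
\newblock In {\em Proceedings 22nd International Conference on
Database Theory}, 2019.
\newblock arXiv:1808.07767.

\bibitem[HU79]{hu}
J.E. Hopcroft and J.D. Ullman.
\newblock {\em Introduction to Automata Theory, Languages, and
Computation}.
\newblock Addison-Wesley, 1979.

\bibitem[Knu25]{knudstorp}
S.B. Knudstorp.
\newblock Diamonds and dominoes: Impossibility results for
associative modal logics.
\newblock arXiv:2506.16366, 2025.

\bibitem[Nak19]{nakamura}
Y.~Nakamura.
\newblock The undecidability of {FO3} and the calculus of relations
with just one binary relation.
\newblock In {\em Proceedings 8th Indian Conference on Logic and
Its Applications}, 2019.
\newblock Corrected version, arXiv:2610.35770.

\bibitem[NSV10]{nsv}
A.~Nash, L.~Segoufin, and V.~Vianu.
\newblock Views and queries: Determinacy and rewriting.
\newblock {\em ACM Transactions on Database Systems}, 35(3), 2010.

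\bibitem[NT00]{nt}
J.~Ne\v{s}et\v{r}il and C.~Tardif.
\newblock Duality theorems for finite structures (characterising
gaps and good characterisations).
\newblock {\em Journal of Combinatorial Theory, Series B},
80(1):80--97, 2000.

\bibitem[Rog67]{rogers}
H.~Rogers, Jr.
\newblock {\em Theory of Recursive Functions and Effective
Computability}.
\newblock McGraw-Hill, 1967.

\bibitem[TVZ14]{tvz}
T.~Tan, J.~Van~den Bussche, and X.~Zhang.
\newblock Undecidability of satisfiability in the algebra of finite
binary relations with union, composition, and difference.
\newblock arXiv:1406.0349, 2014.

\end{thebibliography}

\end{document}
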